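# Information Directed Sampling in the Long Run: Exact Regret and Two Critical Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information directed sampling (IDS) chooses in every round the action distribution with the smallest ratio of squared regret to information. We ask what this greedy rule pays in the long run, and what it gets in return. We study IDS-F, the frequentist policy of Kirschner and Krause (2018) for linear bandits with an action-dependent noise level $\rho$. On every finite spanning set of nonzero actions in $\mathbb R^d$ with a unique optimal action $x^*$, its regret satisfies
$$R_T\sim\frac{4(d-1)}{d+3}\,\rho(x^*)\,\beta_T\sqrt T\qquad\text{almost surely},$$
where $\beta_T^2\sim\frac{d+1}2\log T$ is the squared confidence radius. The gaps, the number of actions and the noise of all other actions play no role. For $d\le5$ the same formula holds on every compact action set, for almost every parameter. For $6\le d\le47$ it holds after an explicit curvature correction. For every $d\ge48$ the corrected formula fails on the sphere. Reweighting one term of the gap estimate restores an exact law in all dimensions. In all cases where we prove the law, no sequence of actions collects as much information at asymptotically smaller regret, and least squares is asymptotically normal.

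## 1 Introduction

In a bandit problem with heteroscedastic noise, actions differ in their reward and in the precision of the observation they return. Kirschner and Krause (2018) handle this with a frequentist version of IDS. Their basic policy, IDS-F, measures regret by a confidence bound on the gap. It measures information by the increase in the log-determinant of the weighted design matrix.

The analysis of IDS-F compares its regret-information ratio with that of the upper confidence bound (UCB) action. This gives a regret bound of order $d\sqrt T\log T$, but it does not describe what the policy does. The experiments in the same paper suggest that there is something to describe. The regret of IDS-F grows roughly like $\sqrt{T\log T}$, far above that of its deterministic version, and it collects more information.

This leads to the question of the present work. *Which exchange between regret and information does IDS-F settle on, and is that exchange efficient?* One might expect the answer to involve all gaps and the whole noise function. We find that these decide where the policy explores, but that on finite action sets they do not affect how much regret it spends. That amount is fixed by the dimension and by the noise of the optimal action, and it is spent on an optimal experimental design. On curved action sets the picture changes twice as the dimension grows.

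### 1.1 Related Work

IDS is due to Russo and Van Roy (2014). The frequentist version was extended to linear partial monitoring, with various gap estimates (see Kirschner, Lattimore and Krause, 2023). Kirschner et al. (2021) obtain the optimal logarithmic regret on finite action sets, using a different information gain and a separate exploitation test. Singhvi et al. (2026) show first-order Bayes optimality of a Bayesian IDS rule in a high-dimensional Gaussian model, with horizon proportional to the dimension. For IDS-F itself we know of no earlier lower bound or limit theorem.

Deterministic limits of the design imply asymptotic normality of least squares (Lai and Wei, 1982). Such limits are known for UCB with independent arms (Kalvit and Zeevi, 2021; Khamaru and Zhang, 2024). The closest results for linear bandits concern LinUCB. Fan, Tan and Wei (2025) find its limiting design on the unit ball. They also reduce the self-normalized error to order $\sqrt{\log\log T}$, a step that we need as well. Liu, Tan and Xu (2026) obtain a D-optimal limit on finite sets whose gaps vanish with the horizon. Our results concern a randomized policy on general compact action sets, with fixed gaps and heteroscedastic noise.

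The design we find is a cost-weighted D-optimal design (Kiefer and Wolfowitz, 1960; Pronzato, 2010), and our convergence argument for it follows Wynn (1970). Pronzato (2000) and Foster et al. (2020) trade estimated reward against a D-optimality criterion at a price set by the user. In IDS the price is set by the policy, and finding it is our main task. Simchi-Levi and Wang (2023) study the trade-off between regret and estimation at the level of rates. From stochastic approximation we borrow Lyapunov arguments for set-valued dynamics (Benaïm et al., 2005), and the principle that noise prevents convergence to unstable points (Pemantle, 1990; Brandière and Duflo, 1996).

### 1.2 Contributions

- We determine the almost sure regret and the limiting design of IDS-F, with exact constants. The result covers finite action sets in all dimensions and compact action sets in dimension at most 47 (Theorem 1).
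- In every dimension, we bound the normalized regret from both sides by functions of $d$ alone (Theorem 2). In particular, IDS-F has regret of exact order $\sqrt{T\log T}$ for almost every parameter.
- We prove that 47 is the true threshold (Theorem 3), and give a small modification of the policy that removes it (Theorem 4).
- We show that, under the conditions of Theorems 1 and 4, greedy minimization of the ratio is optimal over the whole horizon for trading regret against information (Corollary 9).

## 2 Problem Statement

Let $d\ge2$ and $n=d-1$. The action set $\mathcal X\subset\mathbb R^d\setminus\{0\}$ is compact and spans $\mathbb R^d$. The noise function $\rho:\mathcal X\to(0,\infty)$ is continuous and known. In round $t$ the policy draws $x_t\sim\mu_t$ and observes
$$y_t=\langle x_t,\theta\rangle+\rho(x_t)\eta_t,$$
where $\eta_t$ is 1-subgaussian given $x_t$ and the history $\mathcal F_{t-1}$. Let $F(\theta)=\max_x\langle x,\theta\rangle$. The gaps are $\Delta(x)=F(\theta)-\langle x,\theta\rangle$, and the regret is $R_T=\sum_{t\le T}\Delta(x_t)$. We write $f(\mu)=\int f\,d\mu$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

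**The policy.** Fix $V_0\succ0$, $\delta\in(0,1)$ and $\beta_0\ge0$. Weighted least squares gives
$$V_t=V_0+\sum_{s<t}\frac{x_sx_s^\top}{\rho(x_s)^2},\qquad\hat\theta_t=V_t^{-1}\sum_{s<t}\frac{x_sy_s}{\rho(x_s)^2},\qquad\beta_t=\sqrt{\log\frac{\det V_t}{\delta^2\det V_0}}+\beta_0 .$$
With $\sigma_t(x)=\|x\|_{V_t^{-1}}$ and a weight $\tau\in(0,1]$, define
$$\Delta_t^+(x)=\max_{x'}\big\{\langle x',\hat\theta_t\rangle+\beta_t\sigma_t(x')\big\}-\langle x,\hat\theta_t\rangle+\tau\beta_t\sigma_t(x),\qquad I_t(x)=\log\Big(1+\frac{\sigma_t(x)^2}{\rho(x)^2}\Big).$$
A maximizer $x'$ is a UCB action. The policy uses any measurable choice of
$$\mu_t\in\arg\min_\mu\ \Delta_t^+(\mu)^2/I_t(\mu).$$
**IDS-F is the case $\tau=1$.** Other weights appear only in Theorem 4. The total information gain is $\sum_{t\le T}I_t(x_t)=\log(\det V_{T+1}/\det V_0)$.

**Regular parameters.** We assume throughout that $\theta$ is *regular*, meaning that there is a unique optimal action $x^*$ and a matrix $\bar H\succeq0$ with
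$$F(\theta+w)=F(\theta)+\langle x^*,w\rangle+\tfrac12w^\top\bar Hw+o(|w|^2).\tag{1}$$
By Alexandrov's theorem, a convex function on $\mathbb R^d$ has a second-order expansion almost everywhere (Evans and Gariepy, 1992, Section 6.4). Differentiability of $F$ makes the maximizer unique. So for every $\mathcal X$, almost every $\theta$ is regular. If $\mathcal X$ is finite, or its convex hull is a polytope, every $\theta$ with a unique optimal action is regular, with $\bar H=0$.

**Normalization.** The policy and the ratio $R_T/(\rho(x^*)\beta_T\sqrt T)$ are unchanged by a linear change of coordinates and by a change of the unit of reward, if $V_0$ is transformed accordingly. We therefore assume $x^*=e_1$ and $\rho(x^*)=1$, but keep $\rho(x^*)$ visible in the regret formulas. Write $x=(x^1,h(x))$ with $h(x)\in\mathbb R^n$. Let $H$ be the lower right $n\times n$ block of $\bar H$.

**Information per unit of regret.** Define
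$$v(x)=\frac{h(x)}{\rho(x)\sqrt{\Delta(x)}}\quad(x\ne x^*),\qquad\mathcal M=\overline{\operatorname{conv}}\{v(x)v(x)^\top\},\qquad M_*=\arg\max_{M\in\mathcal M}\det M .$$
The *curvature index* is
$$q=\frac2n\lambda_{\max}(M_*^{-1}H).$$
Lemma 5 shows that $M_*$ is well defined and that $0\le q\le1$. Finite sets have $q=0$. The sphere with constant noise has $q=1$ (Appendix C).

**Example 1 (Quiet actions).** Kirschner and Krause (2018) motivate IDS partly by the following instance. Take a finite action set and add $d$ suboptimal basis vectors with a tiny positive noise level. One observation of each reveals $\theta$ almost exactly. Theorem 1 shows that these additional actions leave the leading term of the regret of IDS-F unchanged, however quiet they are.

## 3 The Exact Regret of IDS-F

For $t\ge2$ we use the scales
$$b_t=\sqrt{\tfrac{d+1}2\log t},\qquad\varepsilon_t=\frac{b_t}{\sqrt t},\qquad N_t=\operatorname{diag}(t,\ t\varepsilon_t\mathbf I_n),\qquad W_t=N_t^{-1/2}V_tN_t^{-1/2}.$$
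Lemma 6 shows that $\beta_t\sim b_t$ almost surely, in every dimension.

**Theorem 1 (Exact Regret and Design).** *Suppose that $H=0$ or $d\le47$. Then IDS-F satisfies, almost surely,*
$$\frac{R_T}{\rho(x^*)\beta_T\sqrt T}\to c_*,\qquad W_T\to W_*:=\operatorname{diag}(1,\ c_*M_*),\tag{2}$$
*where*
$$c_*=\begin{cases}\dfrac{4(d-1)}{d+3}&\text{if }q(d+3)\le8,\\[2ex]\dfrac{q(d-1)}{\sqrt{2q(d+3)}-2}&\text{otherwise.}\end{cases}\tag{3}$$

The first case covers all finite action sets. Since $q\le1$, it also covers all compact action sets when $d\le5$. On the sphere, the second and strictly larger value applies from $d=6$ on. In the homoscedastic experiment of Kirschner and Krause (2018), where $d=3$ and $\rho=1/2$, the theorem gives $R_T\sim\frac{2\sqrt2}3\sqrt{T\log T}$.

On finite sets this growth is caused by randomization. Consider the deterministic version, which minimizes the ratio over single actions. Comparison with the UCB action bounds its ratio by $O(\beta_t^2)$, and an action that has been played $k$ times has $I_t\le1/k$. While the confidence bounds hold, $x$ is therefore played $O(1+\beta_T^2/\Delta(x)^2)$ times, and the regret is $O(\log T)$.

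**Theorem 2 (Bounds in Every Dimension).** *There is an absolute constant $C$ such that, for every $d\ge2$, IDS-F satisfies almost surely*
$$\frac{4(d-1)}{d+3}\le\liminf_{T\to\infty}\frac{R_T}{\rho(x^*)\beta_T\sqrt T}\le\limsup_{T\to\infty}\frac{R_T}{\rho(x^*)\beta_T\sqrt T}\le C\sqrt d\log d .$$

The restriction on the dimension in Theorem 1 cannot be relaxed.

**Theorem 3 (Failure from Dimension 48).** *Let $d\ge48$, let $\mathcal X$ be the unit sphere, and let $\theta\ne0$. Suppose that $\rho\equiv1$ and that the noise is independent standard Gaussian. With $c_*$ as in (3), IDS-F satisfies almost surely*
$$\liminf_{T\to\infty}\frac{R_T}{\beta_T\sqrt T}\ge c_*,\qquad\limsup_{T\to\infty}\frac{R_T}{\beta_T\sqrt T}>c_*,\qquad W_T\not\to W_* .$$

The cause is the term $\tau\beta_t\sigma_t(x)$ in the gap estimate, and reducing its weight removes the threshold. Let
$$\phi(a)=1\ \text{ for }0\le a\le1,\qquad\phi(a)=\tfrac12(a+1/a)\ \text{ for }a\ge1.$$

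**Theorem 4 (Reweighted IDS-F).** *Let $d\ge2$ and $0<\tau\le\min\{1,3/\sqrt{d+1}\}$. Then (2) holds almost surely, where $c_*$ is the unique positive solution of*
$$c=\frac{2(d-1)}{d+3}\Big(\tau+\phi\Big(\frac{q(d-1)}{2c}\Big)\Big).\tag{4}$$

For $\tau=1$ the solution of (4) is (3). The gap estimates for different $\tau$ agree up to a factor of two, so reweighting preserves the worst-case guarantee of IDS-F up to a constant.

Before the proofs, we explain informally where the numbers come from. On a finite set, the estimated gap of $x^*$ is about $2\varepsilon_t$, and its information gain is about $1/t$. Suppose that the policy pays regret $r\varepsilon_t$ per round and gains information $J/t$. The first-order condition for the ratio gives $r=2(J-1)/(J+1)$. One eigenvalue of $V_t$ grows like $t$ and the others roughly like $\sqrt t$, so $J=(d+1)/2$. Summing over $t$ gives the constant $2r=4(d-1)/(d+3)$.

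On the sphere with $d>5$, the UCB action moves away from $x^*$, which raises all gap estimates. In addition, the term $\tau\beta_t\sigma_t(x)$ attracts the policy to the average of its past actions. The policy then forgets an offset of this average at rate $t^{-1/a}$, where $a=\sqrt{(d+3)/2}-1$. The relevant length scale shrinks roughly like $t^{-1/4}$. The two rates meet at $a=4$, that is, at $d=47$.

## 4 The Limiting Dynamics of IDS

This section holds for all $d$ and $\tau$. Let $H^+$ be the pseudoinverse of $H$. Set $Q(u)=\frac12u^\top H^+u$ on the range of $H$, and $Q=\infty$ elsewhere. For $L\succ0$, let
$$g(L)=\max_{B\in\mathcal M}\operatorname{tr}(L^{-1}B)=\sup_{x\ne x^*}\|v(x)\|_{L^{-1}}^2,\qquad a(L)=\lambda_{\max}(L^{-1}H).$$

**Lemma 5 (Local Geometry).**

1. *There is $\kappa>0$ with $\Delta(x)\ge\kappa|x-x^*|^2$ on $\mathcal X$.*
2. *If $\varepsilon\to0$ and $h(x_\varepsilon)/\sqrt\varepsilon\to u$, then $\liminf\Delta(x_\varepsilon)/\varepsilon\ge Q(u)$. For each $u$ in the range of $H$, there are such actions with $\Delta(x_\varepsilon)/\varepsilon\to Q(u)$.*
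3. *$M_*$ exists, is unique and positive definite, and $g(M_*)=n$. Moreover $2a(L)\le g(L)$ for all $L\succ0$, so that $q\le1$.*

**Proof.** By (1) and the linear growth of $F$, there is $K>0$ such that $\langle x-x^*,w\rangle-\Delta(x)\le K|w|^2$ for all $x$ and $w$. Taking $w=(x-x^*)/(2K)$ proves part 1.

Also by (1), the convex functions
$$F_\varepsilon(w)=\max_x\big\{\langle h(x),w\rangle/\sqrt\varepsilon-\Delta(x)/\varepsilon\big\}$$
converge pointwise to $\frac12w^\top Hw$, whose conjugate is $Q$. This gives the lower bound in part 2. If $x_\varepsilon$ attains $F_\varepsilon(w)$, then $h(x_\varepsilon)/\sqrt\varepsilon$ is a subgradient of $F_\varepsilon$ at $w$. The limit function is differentiable, so these subgradients converge to $Hw$. It follows that $\Delta(x_\varepsilon)/\varepsilon\to\frac12w^\top Hw=Q(Hw)$.

By part 1, $v$ is bounded and $\mathcal M$ is compact. It contains a positive definite matrix because $\mathcal X$ spans. Strict concavity of $\log\det$ gives uniqueness of $M_*$, and its first-order condition is $g(M_*)=n$. By part 2, $u/\sqrt{Q(u)}$ is a limit of vectors $v(x)$ for each nonzero $u$ in the range of $H$. Hence $\|u\|_{L^{-1}}^2\le g(L)Q(u)$, which says that $2a(L)\le g(L)$. $\square$

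The state of the policy is $(W_t,c_t)$, where $c_t=R_{t-1}/(t\varepsilon_t)$. We rescale actions by
$$u_t(x)=\frac{h(x)}{\rho(x)\sqrt{\varepsilon_t}},\qquad\xi_t(x)=\Big(\frac{x^1}{\rho(x)},\,u_t(x)\Big),\qquad\nu_t(x)=\frac{\Delta(x)}{\varepsilon_t}.$$
Without an argument, these functions are evaluated at $x_t$. Note that $u_t(x)=\sqrt{\nu_t(x)}\,v(x)$ for $x\ne x^*$. Further, let
$$D_t=\Delta_t^+(\mu_t)/\varepsilon_t,\qquad J_t=tI_t(\mu_t),\qquad p_t=D_t/(2J_t).$$
Differentiating the ratio at $\mu_t$ in the direction of a point mass gives the first-order condition (compare Russo and Van Roy, 2014, Proposition 6)
$$\ell_t(x):=\Delta_t^+(x)/\varepsilon_t-p_t\,tI_t(x)\ \ge\ p_tJ_t\qquad\text{for all }x\in\mathcal X.\tag{5}$$
Since $\ell_t$ is continuous and $\ell_t(\mu_t)=p_tJ_t$, equality holds on the support of $\mu_t$. Thus $p_t$ is the price that IDS pays for information.

**Lemma 6 (Compactness).** *Almost surely, $\beta_t\sim b_t$, $\|\hat\theta_t-\theta\|_{V_t}^2=O(\log\log t)$, and $W_t^{11}\to1$. Moreover, the sequences $W_t^{\pm1}$, $c_t^{\pm1}$, $p_t^{\pm1}$, $J_t$, $\mathbb E_t\nu_t$ and $\mathbb E_t\xi_t\xi_t^\top$ are almost surely bounded.*

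The proof is in Appendix A. On a fixed sample path, a *limit point* is a subsequential limit of $(W_t,c_t,p_t,J_t,\mathbb E_t\nu_t,\mathbb E_t\xi_t\xi_t^\top)$. At a limit point we write
$$W=\begin{pmatrix}1&m^\top\\m&M\end{pmatrix},\qquad L=M-mm^\top,\qquad g=g(L),\qquad a=a(L),$$
$$S(u)=\sqrt{1+\|u-m\|_{L^{-1}}^2},\qquad\Upsilon=\max_u\{S(u)-Q(u)\}.$$
The vector $m$ is the rescaled offset of the average past action from $x^*$.

**Lemma 7 (One Round in the Limit).** *Almost surely, every limit point has the following properties.*

1. *$M/c\in\mathcal M$ and $2pa\le pg\le1$. Also $\Upsilon\ge\phi(a)$, with equality if $m=0$.*
2. *The function $\psi=\Upsilon+Q+\tau S-pS^2$ has a unique minimizer $u$, and $\psi(u)=pJ$.*
3. *There are $r\ge0$ and $B\in\mathcal M$, with $r(1-pg)=0$ and $\operatorname{tr}(L^{-1}B)=g$, such that along the subsequence*
$$\mathbb E_t\nu_t\to Q(u)+r,\qquad\mathbb E_t\xi_t\xi_t^\top\to\begin{pmatrix}1&u^\top\\u&uu^\top+rB\end{pmatrix},\qquad J=S(u)^2+gr .$$
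4. *$Q(u)+r\le2\sqrt J$.*

In words, IDS mostly plays near a single rescaled action $u$. It spends additional regret at rate $r$ on the actions that are most informative per unit of regret. To each limit point we attach the velocity
$$\dot W^{11}=0,\qquad\dot m=u-\tfrac34m,\qquad\dot M=uu^\top+rB-\tfrac12M,\qquad\dot c=Q(u)+r-\tfrac12c.\tag{6}$$
For a function $\Phi(W,c)$, let $\dot\Phi$ be its derivative in this direction. With $K=\operatorname{diag}(\frac12,\frac14\mathbf I_n)$ we have $\dot W=\lim\mathbb E_t\xi_t\xi_t^\top-KW-WK$, and therefore
$$(\log\det W)^{\boldsymbol\cdot}=J-\tfrac{d+1}2.\tag{7}$$

**Lemma 8 (Drift Criterion).** *Let $\Phi$ be a $C^2$ function on $\{W\succ0,\ c>0\}$. Almost surely the following implication holds: if $\dot\Phi<0$ at every limit point with $\Phi>0$, then $\Phi\le0$ at every limit point.*

Lemmas 7 and 8 are proved in Appendix B.

## 5 Convergence of the Design and the Regret

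We first record some inequalities at a limit point. Abbreviate $S=S(u)\ge1$. Lemma 7 gives
$$J\ge S^2,\qquad p(J+S^2)=\Upsilon+Q(u)+\tau S.\tag{8}$$
Now let $\tau=1$. From $\Upsilon+Q(u)\ge S$ and $pg\le1$ we get
$$J+S^2\ge2gS.\tag{9}$$
If $2pS\le1$, then $S-pS^2\ge1-p$, and so $p(J+1)\ge\phi(a)+1$. Thus
$$2pa\,(J+1)\ge(a+1)^2\qquad\text{if }2pS\le1\text{ and }a\ge1.\tag{10}$$

### 5.1 Proof of Theorems 1 and 4

**Step 1) The offset vanishes.** Let $\Pi$ be the orthogonal projection onto $\ker H$. Since $\Pi u=0$, the function $\Phi=|\Pi m|^2$ has $\dot\Phi=-\frac32\Phi$. By Lemma 8, $m$ lies in the range of $H$ at every limit point. If $H=0$, this finishes the step.

Otherwise, consider a limit point with $m\ne0$. Write $m=H^{1/2}\tilde m$ and $u=H^{1/2}\tilde u$, with $\tilde m,\tilde u$ in the range of $H$. The matrix $A=H^{1/2}L^{-1}H^{1/2}$ has eigenvalues in $[0,a]$, and $a>0$. With $w=\tau/S-2p$, the first-order condition for $\psi$ reads
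$$(\mathbf I+wA)(\tilde u-\tilde m)=-\tilde m .$$
In particular $u\ne m$, so $S>1$. Since $w>-1/a$, the matrix $\mathbf I+wA$ is positive definite. Its inverse is at least $\omega\mathbf I$, where
$$\omega=\frac1{1+a\max\{w,0\}}.$$
By (6),
$$(m^\top H^+m)^{\boldsymbol\cdot}=2\langle\tilde m,\tilde u-\tilde m\rangle+\tfrac12|\tilde m|^2\le2\big(\tfrac14-\omega\big)\,m^\top H^+m.\tag{11}$$
The right side need not be negative. However, a small $\omega$ forces a large information gain, and by (7) this cannot last. Precisely, we claim that there is $\kappa>0$, depending only on $d$ and $\tau$, with
$$\omega>\tfrac14-\kappa\big(J-\tfrac{d+1}2\big).\tag{12}$$

*The case $\tau=1$, $d\le47$.* Take $\kappa=1/160$. The right side of (12) is at most $\frac14-\frac{J-24}{160}$, which is below $\frac12$. So we may assume $\omega<\frac12$. Then $wa>1$, which implies $2pS<1$ and $a>1$. Put $k=2pa\in(0,1]$. By (10), $a+1\le\sqrt{k(J+1)}$, and in particular $\sqrt{J+1}>2\ge1+\sqrt k$. Therefore
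$$\frac1\omega=1+\frac aS-k<\sqrt{k(J+1)}-k\le\sqrt{J+1}-1 .$$
The function $J\mapsto1/(\sqrt{J+1}-1)$ is convex on $(0,\infty)$. Its tangent at $J=24$ is $\frac14-\frac{J-24}{160}$, which proves (12).

*The case $\tau\le3/\sqrt{d+1}$.* By (8), $J/a\ge2pJ\ge\phi(a)\ge a/2$. Since $w<\tau$, this gives $\omega>1/(1+\tau\sqrt{2J})$. The last expression is convex and decreasing in $J$, and it is at least $\frac14$ at $J=\frac{d+1}2$. Its tangent there proves (12).

Now let $\Phi=m^\top H^+m\cdot(\det W)^{-2\kappa}$. By (7), (11) and (12), $\dot\Phi<0$ whenever $\Phi>0$. Lemma 8 shows that $m=0$ at every limit point.

**Step 2) The design becomes D-optimal.** When $m=0$, the function $\psi$ is even, so $u=0$ and $S=1$. Let
$$\Xi=\log\det M_*-\log\det(M/c).$$
Since $M/c\in\mathcal M$ and $\log\det$ is concave,
$$0\le\Xi\le c\operatorname{tr}(M^{-1}M_*)-n\le cg-n .$$
By (6), $\dot\Xi=-r(cg-n)/c$. The function $\Phi=c\,\Xi$ therefore satisfies
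$$\dot\Phi=(r-c/2)\,\Xi-r(cg-n)\le-\Phi/2 .$$
By Lemma 8, every limit point has $M=cM_*$. Consequently $g=n/c$ and $a=qn/(2c)$.

**Step 3) The regret converges.** With $m=0$, Lemma 7 gives $p(2+gr)=\tau+\phi(a)$. If $r>0$, then $p=1/g$. If $r=0$, then $\tau+\phi(a)=2p\le2/g$. In both cases $r=\max\{\tau+\phi(a)-2/g,\,0\}$, and so
$$\dot c=\max\Big\{\tau+\phi\Big(\frac{qn}{2c}\Big)-\frac{2c}n,\ 0\Big\}-\frac c2 .$$
The right side is strictly decreasing in $c$, and its zero is the solution $c_*$ of (4). Lemma 8 with $\Phi=(c-c_*)^2$ gives $c_t\to c_*$. Together with $\beta_t\sim b_t$, this proves (2).

It remains to solve (4) for $\tau=1$. If $a=qn/(2c_*)\le1$, then $c_*=4n/(d+3)$ and $a=q(d+3)/8$. If $a>1$, then (4) becomes $(a+1)^2=q(d+3)/2$. These are the two cases of (3). $\square$

Steps 2 and 3 use no restriction on $d$ or $\tau$. They apply on almost every sample path on which the offset tends to zero.

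### 5.2 Proof of Theorem 2

Every limit point has $J\ge2g-1$. For $1\le S\le g$ this follows from (9). For $S>g$ it follows from $J\ge S^2>g^2$.

Let $c_0=4n/(d+3)$ and $\Lambda=\log\det W-\log(c_0^n\det M_*)$. At a limit point, $\det W=\det L$. If $\Lambda<0$, the inequality of arithmetic and geometric means gives
$$g\ge\operatorname{tr}(L^{-1}M_*)\ge n\Big(\frac{\det M_*}{\det L}\Big)^{1/n}>\frac{d+3}4 .$$
Then $J>\frac{d+1}2$, and $\dot\Lambda>0$ by (7). Lemma 8 applied to $-\Lambda$ shows that $\Lambda\ge0$ at every limit point. Since $\det L\le\det M\le c^n\det M_*$, we obtain
$$0\le\Lambda\le n\log(c/c_0).$$
This proves the lower bound.

For the upper bound, let $\lambda=\sqrt{2/(d+1)}$, $c_1=2\sqrt{2(d+1)}$ and $\Phi=c-c_1-\lambda\Lambda$. By (6), (7) and part 4 of Lemma 7,
$$\dot\Phi\le2\sqrt J-\frac c2-\lambda\Big(J-\frac{d+1}2\Big)\le\frac{c_1-c}2 .$$
This is negative when $\Phi>0$, because $\Lambda\ge0$. By Lemma 8 and $\lambda n\le c_1/2$, every limit point has $c\le c_1+\frac{c_1}2\log(c/c_0)$. Using $\log(c/c_1)\le c/c_1-1$, we conclude that $c\le c_1(1+\log(c_1/c_0))$. This is $O(\sqrt d\log d)$, since $c_0\ge4/5$. $\square$

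Theorem 3 needs a finer expansion and is proved in Appendix C.

## 6 What the Regret Buys

IDS looks only one round ahead. Nevertheless, its exchange of regret for information cannot be improved by planning, even with knowledge of $\theta$.

**Corollary 9 (Efficiency and Inference).** *Assume the conditions of Theorem 1 or Theorem 4.*

1. *Almost surely, every sequence of $T$ actions whose total information gain is at least that of the policy has regret at least $(1-o(1))R_T$. The sequence may depend on $\theta$, on $T$ and on the run of the policy.*
2. *If $\mathbb E[\eta_t^2\mid\mathcal F_{t-1},x_t]=1$ for all $t$, then $N_T^{1/2}(\hat\theta_T-\theta)\Rightarrow\mathcal N(0,W_*^{-1})$ and $\|\hat\theta_T-\theta\|_{V_T}^2\Rightarrow\chi_d^2$.*

**Proof.** By (2), $\det V_{T+1}\sim TR_T^n\det M_*$. Fix $\kappa\in(0,1)$, and consider any $T$ actions with regret $R'\le\kappa R_T$ and design matrix $V'$. Since $R'=o(T)$, all but $o(T)$ of these actions lie in any given neighborhood of $x^*$. So the upper left entry of $V'$ is $(1+o(1))T$. Its lower right block equals that of $V_0$ plus $R'B$, for some $B\in\mathcal M$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Hence, uniformly over such sequences,
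$$\det V'\le(\kappa^n+o(1))\,TR_T^n\det M_* .$$
For large $T$ this is less than $\det V_{T+1}$, which proves part 1.

For part 2, consider the martingale differences $N_T^{-1/2}x_t\eta_t/\rho(x_t)$ for $t<T$. Their conditional covariances sum to $W_T-o(1)\to W_*$. The vectors $N_T^{-1/2}x/\rho(x)$ tend to zero uniformly, and the noise has bounded conditional fourth moments. The conditional Lindeberg condition follows. By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), the sum converges in law to $\mathcal N(0,W_*)$. This sum equals $W_TN_T^{1/2}(\hat\theta_T-\theta)+o(1)$. $\square$

## 7 Conclusion and Future Work

On finite action sets, IDS-F spends regret at a rate set by the dimension and by the noise of the optimal action. It keeps doing so after that action has been identified. This is wasteful if regret is the only objective. If the aim includes a small confidence ellipsoid for $\theta$, the regret is spent optimally. Curvature can change the rate from dimension 6 on, and can destabilize the design from dimension 48 on.

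Our results are limits for a fixed instance. The time needed to approach them may depend strongly on the gaps and on the noise function. We do not know whether the normalized regret converges on the sphere for $d\ge48$. The corresponding questions for the directed information gain of IDS-UCB, and for infinite-dimensional kernels, are also left open.

## Appendix A. Proof of Lemma 6

All statements below hold almost surely for large $t$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the instance and on the sample path. The notation $\tilde O$ also hides a power of $\log t$ with a deterministic exponent.

We use two standard tools. Let $G_t=\sum_{s<t}x_s\eta_s/\rho(x_s)$, so that $\hat\theta_t-\theta=V_t^{-1}(G_t-V_0\theta)$.

**(S)** (Abbasi-Yadkori et al., 2011, Theorem 1.) For fixed $P\succ0$, with probability at least $1-\delta'$, for all $t$,
$$\|G_t\|_{(P+V_t-V_0)^{-1}}^2\le\log\frac{\det(P+V_t-V_0)}{\det P}+2\log\frac1{\delta'} .$$

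**(M)** (Williams, 1991, Chapter 12.) A martingale with conditional variances $v_t$ converges on the event $\{\sum v_t<\infty\}$, and is $o(\sum_{s\le t}v_s)$ on its complement. A nonnegative adapted sequence is summable on the event that its conditional means are. For a bounded nonnegative adapted sequence, the partial sums and the sums of conditional means either both converge or are asymptotically equal.

Put $e_t=\|\hat\theta_t-\theta\|_{V_t}$, $\hat\Delta_t(x)=\langle x^*-x,\hat\theta_t\rangle$ and $U_t=\max_x\{\beta_t\sigma_t(x)-\hat\Delta_t(x)\}$. Then
$$\Delta_t^+=U_t+\hat\Delta_t+\tau\beta_t\sigma_t\ge(1+\tau)\beta_t\sigma_t,\tag{13}$$
with equality at a UCB action.

**Step 1) Bounds up to logarithms.** Since $0\notin\mathcal X$, we have $t^{-1/2}\lesssim\sigma_t\lesssim1$ and $I_t\asymp\sigma_t^2$, uniformly on $\mathcal X$. Also $1\lesssim\beta_t\lesssim\sqrt{\log t}$. Letting $\delta'\to0$ in (S) with $P=V_0$ gives $e_t\lesssim\beta_t$, and hence $\max_x\Delta_t^+(x)\lesssim\beta_t$. Comparison with a UCB action gives
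$$\Delta_t^+(\mu_t)\lesssim\beta_t\sqrt{I_t(\mu_t)}.\tag{14}$$
By (5), $I_t(x)\le2I_t(\mu_t)\Delta_t^+(x)/\Delta_t^+(\mu_t)$. By (13), $\Delta_t^+(\mu_t)\gtrsim\beta_t/\sqrt t$. As $\mathcal X$ contains a basis, it follows that
$$\lambda_{\min}(V_t)\gtrsim\frac{\beta_t\sqrt t}{J_t\max_x\Delta_t^+(x)}.\tag{15}$$

The total information gain is $O(\log t)$, so $\sum_{s\le t}I_s(\mu_s)\lesssim\log t$ by (M). Some $s\in[t/2,t]$ therefore has $J_s\lesssim\log t$. Applying (15) at time $s$ gives $\lambda_{\min}(V_t)\gtrsim\sqrt t/\log t$. Consequently $\max_x\sigma_t(x)^2$ and $|\hat\theta_t-\theta|^2$ are $\tilde O(t^{-1/2})$, and $\max_x\Delta_t^+(x)\lesssim1$.

Since $U_t\ge0$, part 1 of Lemma 5 gives
$$\Delta(x)\le\hat\Delta_t(x)+|\hat\theta_t-\theta|\,|x-x^*|\le\Delta_t^+(x)+\tfrac12\Delta(x)+\tilde O(t^{-1/2}).$$
By (14), Cauchy–Schwarz and (M), both $\sum_{s\le t}\Delta(\mu_s)$ and $R_t$ are $\tilde O(\sqrt t)$. So all but $o(t)$ actions lie in any given neighborhood of $x^*$, and $V_t^{11}\sim t$. The lower right block satisfies
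$$V_t^{22}\in V_0^{22}+R_{t-1}\mathcal M.\tag{16}$$
This bounds $V_t$ from above by $\tilde O(1)N_t$. For the converse, let $w=(w^1,w')$. The eigenvalue bound gives $t^{1/4}|w'|\le\tilde O(1)\|w\|_{V_t}$. With (16), it follows that
$$\sqrt{V_t^{11}}\,|w^1|\le\|w\|_{V_t}+\|(0,w')\|_{V_t}\le\tilde O(1)\|w\|_{V_t}.$$
Hence, for a deterministic $\kappa$ and all large $t$,
$$(\log t)^{-\kappa}N_t\preceq V_t\preceq(\log t)^\kappa N_t.\tag{17}$$
In particular $\log\det V_t\sim\frac{d+1}2\log t$, and so $\beta_t\sim b_t$.

**Step 2) The estimation error.** Let $\mathcal T_k=[2^k,2^{k+1})$. Apply (S) with $P=V_0+k^{-\kappa}N_{2^k}$ and $\delta'=k^{-2}$. For large $k$ and $t\in\mathcal T_k$, (17) shows that $P+V_t-V_0\preceq2V_t$ and that the right side of (S) is $O(\log k)$. The Borel–Cantelli lemma gives $\|G_t\|_{V_t^{-1}}^2\lesssim\log\log t$, and the same bound follows for $e_t^2$.

In particular, $e_t\le\beta_t$ eventually. Since $U_t\ge\beta_t\sigma_t(x^*)$, we then have
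$$\Delta\le U_t+\hat\Delta_t+\beta_t\sigma_t\le2\Delta_t^+.\tag{18}$$

**Step 3) Removing the logarithms.** Let
$$\Gamma_k=1+\sum_{t\in\mathcal T_k}I_t(\mu_t),\qquad\bar\Gamma_k=\max_{j\le k}\Gamma_j .$$
The martingales $\sum_t(I_t(x_t)-I_t(\mu_t))$ and $\sum_t(\Delta(x_t)-\Delta(\mu_t))/(t\varepsilon_t)$ converge. Indeed, by Step 1 their conditional variances sum to $\tilde O(2^{-k/2})$ over $\mathcal T_k$. By (14), (18) and Cauchy–Schwarz,
$$c_{2^{k+1}}\le2^{-1/2}c_{2^k}+O(\sqrt{\Gamma_k}).$$
So $c_{2^{k+1}}\lesssim\bar\Gamma_k^{1/2}$, and (16) gives $\det W_{2^{k+1}}\lesssim\bar\Gamma_k^{n/2}$.

Some $s\in\mathcal T_{k-1}$ has $J_s\le2\Gamma_{k-1}$. We apply (15) at this time, now with $\max_x\Delta_s^+(x)\lesssim1$. Using $\det V\ge V^{11}\lambda_{\min}(V)^n$, we get $\det W_{2^k}\gtrsim\bar\Gamma_k^{-n}$. Therefore
$$\Gamma_k=\log\det W_{2^{k+1}}-\log\det W_{2^k}+O(1)\le\tfrac{3n}2\log\bar\Gamma_k+O(1).$$
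This forces $\bar\Gamma_k$ to be bounded. Hence $c_t$, $W_t$ and $W_t^{-1}$ are bounded at dyadic times. Monotonicity of $V_t$ and $R_t$ extends this to all times. By (16), $c_t$ is also bounded away from zero.

Finally, $D_t\gtrsim1$ and $J_t\gtrsim1$, because $\sigma_t\gtrsim t^{-1/2}$. We have $tI_t(x)\le\|\xi_t(x)\|_{W_t^{-1}}^2\lesssim1+\nu_t(x)$. So (14) and (18) give
$$D_t^2\lesssim J_t\lesssim1+\mathbb E_t\nu_t\le1+2D_t .$$
The remaining bounds follow. $\square$

## Appendix B. Proofs of Lemmas 7 and 8

**Proof of Lemma 7.** We work along a subsequence that defines the limit point. Equation (16) gives $M/c\in\mathcal M$. Since $\max\{S(u),S(-u)\}\ge(1+\|u\|_{L^{-1}}^2)^{1/2}$,
$$\Upsilon\ge\max_{s\ge0}\big\{\sqrt{1+as}-s/2\big\}=\phi(a),$$
with equality if $m=0$.

Let $S_t(x)=\|\xi_t(x)\|_{W_t^{-1}}=\sqrt t\,\sigma_t(x)/\rho(x)$. By Lemma 6, uniformly in $x$,
$$1\lesssim S_t^2\lesssim1+\nu_t,\qquad tI_t=(1+o(1))S_t^2,\qquad\frac{\beta_t\sigma_t}{\varepsilon_t}=(1+o(1))\rho S_t,\qquad\frac{\hat\Delta_t}{\varepsilon_t}=\nu_t+o(S_t).$$
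The last estimate uses $|\hat\Delta_t(x)-\Delta(x)|\le e_t(\sigma_t(x)+\sigma_t(x^*))$ and $e_t=o(b_t)$. We distinguish two kinds of sequences of actions.

- *Near actions* have bounded $\nu_t$. They converge to $x^*$, and $u_t$ is bounded. If $u_t\to u'$, then $S_t\to S(u')$ and $\liminf\nu_t\ge Q(u')$. By Lemma 5, every $u'$ in the range of $H$ is reached with $\nu_t\to Q(u')$.
- *Far actions* have $\nu_t\to\infty$. The lower right block of $W^{-1}$ is $L^{-1}$, so they satisfy $S_t^2/\nu_t=\|v\|_{L^{-1}}^2+o(1)$.

UCB actions are near, because $U_t\ge0$ and $S_t\lesssim\sqrt{1+\nu_t}$. Therefore $U_t/\varepsilon_t\to\Upsilon$, and uniformly in $x$,
$$\ell_t=\Upsilon+\nu_t+\tau\rho S_t-pS_t^2+o(1+\nu_t).\tag{19}$$

A fixed action $x\ne x^*$ is far. Dividing (5) by $\nu_t(x)$ gives $p\|v(x)\|_{L^{-1}}^2\le1$. Hence $pg\le1$, and part 1 follows with Lemma 5.

Since $2pa\le1$, the function $Q-pS^2$ is convex on the range of $H$. As $S$ is strictly convex, so is $\psi$. Applying (5) and (19) to near actions gives $\psi\ge pJ$. Because $\mathbb E_t\nu_t$ is bounded, the supports of $\mu_t$ contain near actions. Equality holds in (5) for these. So any limit $(u',\nu')$ of their values $(u_t,\nu_t)$ satisfies
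$$pJ=\psi(u')+\nu'-Q(u'),\qquad\nu'\ge Q(u').$$
Thus $u'$ is the unique minimizer $u$ of $\psi$, and $\nu'=Q(u)$. This proves part 2.

By a diagonal argument, we can choose $k_t\to\infty$ so slowly that $(u_t,\nu_t)\to(u,Q(u))$ uniformly over the support points with $\nu_t\le k_t$. The other support points are far and have total mass $O(1/k_t)$. They contribute $O(k_t^{-1/2})$ to the first row of $\mathbb E_t\xi_t\xi_t^\top$. Their contribution to $\mathbb E_t\nu_t$ converges to some $r\ge0$. Their contribution to $\mathbb E_tu_tu_t^\top$ converges to $rB$ with $B\in\mathcal M$, since $u_tu_t^\top=\nu_tvv^\top$.

On these far points, equality in (5) gives $p\|v\|_{L^{-1}}^2\to1$ uniformly. If $r>0$, it follows that $1=p\operatorname{tr}(L^{-1}B)\le pg\le1$. If $r=0$, we take for $B$ any maximizer of $\operatorname{tr}(L^{-1}B)$ over $\mathcal M$. Finally,
$$J=\lim\operatorname{tr}\big(W_t^{-1}\mathbb E_t\xi_t\xi_t^\top\big)=S(u)^2+gr,$$
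which proves part 3.

The uniform estimates above give $\lim\mathbb E_t\nu_t\le\lim D_t$. Comparison with a UCB action, which is near, gives $D_t^2/J_t\le(1+\tau)^2+o(1)$. This proves part 4. $\square$

**Proof of Lemma 8.** We have $N_{t+1}^{-1/2}N_t^{1/2}=\mathbf I-K/t+o(1/t)$ and $|\xi_t|^2\lesssim1+\nu_t\lesssim1/\varepsilon_t$. Therefore
$$W_{t+1}-W_t=\frac{\xi_t\xi_t^\top-KW_t-W_tK+o(1)}t,\qquad c_{t+1}-c_t=\frac{\nu_t-c_t/2+o(1)}t .$$
Moreover $\mathbb E_t(1+\nu_t)^2/t^2\lesssim1/(\varepsilon_tt^2)$, which is summable. By Lemma 6, the states stay in a compact convex subset of the domain of $\Phi$. Taylor's formula and (M) give, for $\Phi_t=\Phi(W_t,c_t)$,
$$\Phi_{t+1}=\Phi_t+f_t/t+\zeta_t .$$
Here $\zeta_t$ collects the martingale increment and the quadratic remainder, and $\sum\zeta_t$ converges. The sequence $f_t$ is bounded, and it tends to $\dot\Phi$ along any subsequence that defines a limit point.

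Fix $\gamma>0$. By the hypothesis and compactness, there is $\kappa>0$ such that $f_t\le-\kappa$ for all large $t$ with $\Phi_t\ge\gamma$. Since $\sum1/t=\infty$, we have $\Phi_t<\gamma$ infinitely often. If $s\le t$ is the last such time, then
$$\Phi_t\le\gamma+\frac{|f_s|}s+\sum_{j=s}^{t-1}\zeta_j=\gamma+o(1).$$
As $\gamma$ was arbitrary, the claim follows. $\square$

## Appendix C. Proof of Theorem 3

Let $\vartheta=|\theta|$. After a rotation and a scaling of the last $n$ coordinates,
$$\theta=\vartheta e_1,\qquad\mathcal X=\{(x^1,h):(x^1)^2+|h|^2/\vartheta=1\}.$$
Then $H=\mathbf I$ and $|v(x)|^2=1+x^1\le2$. It follows that $M_*=\frac2n\mathbf I$, $q=1$ and $g(L)=2a(L)$. Put
$$a_*=\frac n{2c_*}=\sqrt{\frac{d+3}2}-1 .$$
Since $d\ge48$, we have $a_*>4$.

**Step 1) An offset costs regret.** Consider a limit point with $\det L<a_*^{-n}$. Then $a>a_*$. We claim that $J\ge(a+1)^2-1$. If $2pS\le1$, this follows from (10) and $2pa\le1$. Otherwise $S>a$, and (8) and (9) give $J\ge gS\ge2a^2\ge a^2+2a$. In both cases
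$$J>(a_*+1)^2-1=\tfrac{d+1}2 .$$
By (7) and Lemma 8 with $\Phi=-\log(a_*^n\det W)$, every limit point has $\det L\ge a_*^{-n}$. Since $M/c\in\mathcal M$,
$$2c\ge\operatorname{tr}M=\operatorname{tr}L+|m|^2\ge n/a_*+|m|^2=2c_*+|m|^2 .$$
Let $m_t$ be the lower left block of $W_t$. All claims of the theorem follow once we show that the event $\Omega_0=\{m_t\to0\}$ has probability zero.

From now on, we consider sample paths in $\Omega_0$. Conditional expectations are still taken under the original law. By Steps 2 and 3 of Section 5.1, every limit point has $u=0$ and $r=c_*/2>0$. Hence
$$W_t\to\operatorname{diag}(1,\mathbf I/a_*),\qquad p_t\to\frac1{2a_*},\qquad\mathbb E_t[x_t^1u_t]\to0,\qquad\mathbb E_t|u_t|^2\to c_*.\tag{20}$$

**Step 2) The mean action.** Let $\hat u_t$ be the last $n$ coordinates of $\hat\theta_t/\sqrt{\varepsilon_t}$. By Lemma 6, $\hat u_t\to0$. We claim that
$$\mathbb E_t[x_t^1u_t]=\frac{\hat u_t}{a_*}+\Big(1-\frac1{a_*}\Big)m_t+o(|\hat u_t|+|m_t|)+O(b_t^{-2}).\tag{21}$$

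For $|u|\le b_t^8$, define
$$x(u)=\big(\sqrt{1-\varepsilon_t|u|^2/\vartheta},\ \sqrt{\varepsilon_t}\,u\big),\qquad\bar S_t(u)=\|(1,u)\|_{W_t^{-1}} .$$
If $L_t^{-1}$ denotes the lower right block of $W_t^{-1}$, then $\bar S_t(u)^2=1/W_t^{11}+\|u-m_t/W_t^{11}\|_{L_t^{-1}}^2$. The first coordinate of $\hat\theta_t$ is $\vartheta+\tilde O(t^{-1/2})$. Expanding the square root in $x(u)$ and the logarithm in $I_t$ gives, uniformly,
$$\ell_t(x(u))=\psi_t(u)+\tilde O(t^{-1/2}),\qquad\psi_t(u)=\frac{U_t}{\varepsilon_t}+\frac{|u|^2}2-\langle\hat u_t,u\rangle+\frac{\beta_t}{b_t}\bar S_t(u)-p_t\bar S_t(u)^2 .$$

We have $\psi_t(u)=\frac12u^\top(\mathbf I-2p_tL_t^{-1})u+O(1+|u|)$. Since $\ell_t\ge0$, evaluating at $|u|=b_t^8$ shows that
$$\mathbf I-2p_tL_t^{-1}\succeq-O(b_t^{-8})\mathbf I .$$
On the other hand, $\nabla^2\bar S_t\succeq L_t^{-1}/(W_t^{11}\bar S_t^3)$. So $\psi_t$ is strongly convex on the ball $|u|\le b_t^2$, with modulus $\gtrsim b_t^{-6}$. Let $\bar u_t$ be its minimizer on this ball.

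Every support point of $\mu_t$ minimizes $\ell_t$. Those of the form $x(u)$ with $|u|\le b_t^2$ therefore satisfy $|u-\bar u_t|=\tilde O(t^{-1/4})$. All others have $\nu_t\ge b_t^4/2$. They have total mass $O(b_t^{-4})$ and contribute $O(b_t^{-2})$ to $\mathbb E_t|u_t|$. Thus
$$\mathbb E_t[x_t^1u_t]=\bar u_t+O(b_t^{-2}).$$
By (20), $\bar u_t\to0$. In particular it is an interior minimizer, and
$$\bar u_t-\hat u_t+\Big(\frac{\beta_t}{b_t\bar S_t(\bar u_t)}-2p_t\Big)L_t^{-1}\Big(\bar u_t-\frac{m_t}{W_t^{11}}\Big)=0 .$$
The matrix in front of the last bracket tends to $(a_*-1)\mathbf I$. Solving for $\bar u_t$ proves (21).

**Step 3) A linear system with an unstable direction.** Write $N_t^{-1/2}G_t=(X_t^0,X_t)$ with $X_t\in\mathbb R^n$, and set
$$Y_t=b_tm_t,\qquad E_t=1+|X_t|^2+|Y_t|^2 .$$
By Lemma 6, $X_t^0$ and $X_t$ are $O(\sqrt{\log\log t})$, and $E_t=O(\log t)$.

The vector $b_t\hat u_t$ consists of the last $n$ coordinates of $W_t^{-1}N_t^{-1/2}(G_t-V_0\theta)$. The lower left block of $W_t^{-1}$ is $O(|m_t|)$, and $X_t^0=o(b_t)$. Hence
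$$b_t\hat u_t=a_*X_t+o(\sqrt{E_t}).\tag{22}$$
From the definitions, with deterministic $o(1)$ terms,
$$X_{t+1}=\Big(1-\frac{1+o(1)}{4t}\Big)\Big(X_t+\frac{u_t\eta_t}{\sqrt t}\Big),\qquad Y_{t+1}=\Big(1-\frac{3+o(1)}{4t}\Big)\Big(Y_t+\frac{b_tx_t^1u_t}t\Big).$$
Let $\alpha=\frac14-\frac1{a_*}$, which is positive. By (21) and (22),
$$t\,\mathbb E_t[X_{t+1}-X_t]=-\tfrac14X_t+o(\sqrt{E_t}),\qquad t\,\mathbb E_t[Y_{t+1}-Y_t]=\alpha Y_t+X_t+o(\sqrt{E_t}).$$
The combination $Z_t=X_t+(\alpha+\frac14)Y_t$ therefore satisfies
$$t\,\mathbb E_t[Z_{t+1}-Z_t]=\alpha Z_t+o(\sqrt{E_t}).$$
By (20), the increments of $X_t$ and of $Z_t$ both have conditional second moment $(c_*+o(1))/t$. Their conditional fourth moments are $o(1/t)$, because $\mathbb E_t|u_t|^4\lesssim1/\varepsilon_t$.

**Step 4) The noise excites this direction.** Let $\Phi_t=|Z_t|^2-\frac12|X_t|^2$. By Step 3, there is $\kappa>0$ such that for large $t$,
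$$t\,\mathbb E_t[\Phi_{t+1}-\Phi_t]=2\alpha|Z_t|^2+\tfrac14|X_t|^2+\tfrac12c_*+o(E_t)\ge\kappa E_t .$$
The conditional variance of $\Phi_{t+1}-\Phi_t$ is $O(E_t/t)$. Put $A_t=\sum_{2\le s<t}E_s/s$, which tends to infinity. By (M), the martingale part of $\Phi_t$ is $o(A_t)$. So for large $t$,
$$E_t\gtrsim\Phi_t\ge\kappa A_t/2 .$$
It follows that $A_{t+1}\ge(1+\kappa'/t)A_t$ for some $\kappa'>0$, and $A_t$ grows at least like a positive power of $t$. But $E_t=O(\log t)$ gives $A_t=O(\log^2t)$. This contradiction shows that $\Omega_0$ has probability zero. $\square$
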